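# One Termwise Inequality Shows That Specialists Outperform Generalists

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $k$ independent, calibrated classifiers vote, each weighted by the confidence it reports. Meyen, Göppert, Alber, von Luxburg and Franz (2021) proved that, for fixed individual accuracies, generalists form the worst ensemble and specialists the best. We give a short proof of this theorem. The ensemble error is a sum with one term for each way the vote can split, and one chain of inequalities bounds each term from both sides. The proof treats all ensemble sizes and all confidence distributions at once, with no induction, Jensen's inequality, coupling or auxiliary channel. It also identifies the cases of equality. Finally, the same sum gives a short proof of their refined bounds based on mutual information.

## 1 Introduction

Suppose three classifiers examine separate images of one patient, and each is right 70% of the time. If each always reports 70% confidence, their vote is right 78.4% of the time. If each is sometimes certain and otherwise admits to guessing, the figure is 89.2%. The main theorem of Meyen et al. (2021, Theorem 3) says that these two types, generalists and specialists, are the extremes for every ensemble size and every list of accuracies. **How little is needed to prove this?**

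The original proof orders confidence distributions by refinement (DeGroot and Fienberg, 1983) and shows that convex scores respect this order. It then finds the extreme distributions, checks convexity for two classifiers, and inducts on the ensemble size. It is written out for discrete distributions.

Standard results from other fields give two shorter derivations. In coding theory, a generalist is a binary symmetric channel and a specialist is an erasure channel. A classifier can simulate the generalist by dropping its confidence, and the specialist can simulate the classifier by the erasure decomposition lemma (Richardson, Shokrollahi and Urbanke, 2001). The theorem follows because the vote is Bayes optimal (Nitzan and Paroush, 1982) and simulation cannot reduce the Bayes error (Blackwell, 1953). Alternatively, one can express the Bayes error as the overlap of two product measures. Data processing then gives one bound (as in Kontorovich, 2025, Lemma 2), and a tensorization inequality gives the other (Kontorovich and Avital, 2025, Lemma 2 and Section 4.3). These are the simplest earlier routes we know. Each needs an optimality theorem, followed by a separate comparison for each bound.

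**Our contribution** is to obtain both bounds from a single termwise comparison (Section 4). We borrow the pairing of opposite voting patterns that Berend and Kontorovich (2013, Lemma 2) use for voters with fixed competences, and we reprove it. With random confidences, each pair contributes the minimum of two products. This minimum is at most either product, and at least the probability that every classifier is wrong. Taking expectations finishes the proof.

Section 5 treats the refined bounds of Meyen et al. (2021, Theorem 7). The main theorem does not depend on that section.

## 2 Setup and notation

### 2.1 Individual classifiers

The label $Y$ is uniform on $\{-1,+1\}$. Classifier $i\in\{1,\dots,k\}$ reports a prediction $\hat Y_i\in\{-1,+1\}$ and a confidence $C_i\in[\frac12,1]$. The confidence is independent of $Y$ and calibrated, meaning that $P(\hat Y_i=Y\mid \hat Y_i,C_i)=C_i$. Its law $f_i$, the **confidence distribution**, can be any probability measure on $[\frac12,1]$. The accuracy is
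$$a_i=\mathrm{acc}_{f_i}=P(\hat Y_i=Y)=\mathbb E\,C_i .$$
We write $C=(C_1,\dots,C_k)$ and $a=(a_1,\dots,a_k)$.

### 2.2 Independent ensembles

The $k$ outputs are mutually independent given $Y$. We use the model in the following form:

> **(M)** The confidences are independent. Given $C=c$, the events $\{\hat Y_i=Y\}$ are independent with probabilities $c_i$.

To see that (M) holds, put $\pi=P(\hat Y_i=+1\mid C_i=c_i)$. The assumptions give $\frac12=\pi c_i+(1-\pi)(1-c_i)$, so $\pi=\frac12$ when $c_i>\frac12$. A prediction with $c_i=\frac12$ will receive no weight, so we may take it to be a fair coin. Bayes' rule now gives $P(\hat Y_i=Y\mid Y,C_i)=C_i$, and (M) follows.

Meyen et al. speak of pairwise independence, but they state their theorem for an iterated product $\bigotimes_i f_i$, which describes mutual independence. Pairwise independence alone would not suffice (Supplementary Material, Section B).

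## 3 Voting with local confidences

Local confidence weighted majority voting ($l$CWMV) uses the weights $W_i=\log\frac{C_i}{1-C_i}$ and returns
$$\hat Y_e=\operatorname{sign}\Big(\sum_i W_i\hat Y_i\Big),\qquad C_e=\Big(1+\exp\Big(-\Big|\sum_iW_i\hat Y_i\Big|\Big)\Big)^{-1}.$$
A fair coin breaks ties. If some $C_i=1$, the ensemble follows classifier $i$ and $C_e=1$. The law of $C_e$ is written $f_e=\bigotimes_i f_i$. The ensemble accuracy is $\mathrm{acc}_{f_e}=P(\hat Y_e=Y)$, which is also the mean of $f_e$ (Supplementary Material, Section A).

The predictions divide the classifiers into two camps, a set $S$ and its complement $\bar S$, one of which may be empty. We call the unordered pair $\{S,\bar S\}$ a **split**. There are $2^{k-1}$ splits. By (M), given $C=c$, the probability that exactly the members of $S$ are right is
$$p_S(c)=\prod_{i\in S}c_i\prod_{i\notin S}(1-c_i).$$

## 4 Specialists and generalists are extreme on every split

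**Definition 1. (Specialist and generalist)** The specialist and the generalist with accuracy $a_i$ have the confidence distributions
$$f^{\rm specialist}_{a_i}=2(1-a_i)\,\delta_{1/2}+(2a_i-1)\,\delta_1,\qquad f^{\rm generalist}_{a_i}=\delta_{a_i}.$$
Their ensembles are $f_e^{\rm specialist}=\bigotimes_i f^{\rm specialist}_{a_i}$ and $f_e^{\rm generalist}=\bigotimes_i f^{\rm generalist}_{a_i}$.

**Theorem 2. (Ensemble accuracy bounds; Meyen et al., 2021)** *For all confidence distributions $f_1,\dots,f_k$ with accuracies $a_1,\dots,a_k$,*
$$\mathrm{acc}_{f_e^{\rm generalist}}\le \mathrm{acc}_{f_e}\le \mathrm{acc}_{f_e^{\rm specialist}} .$$
*The lower bound equals $1-\sum_{\{S,\bar S\}}\min\{p_S(a),p_{\bar S}(a)\}$, and the upper bound equals $1-2^{k-1}\prod_i(1-a_i)$.*

The complete proof is in the Supplementary Material, Section A. The idea is that the vote errs when the less plausible camp is right. This is never rarer than everyone being wrong, and for specialists it is exactly that rare. It is also never more common than one fixed camp being right, and for generalists the less plausible camp is fixed.

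In the opening example, all three classifiers are wrong with probability $0.3^3=0.027$. This is the contribution of the unanimous split to the error. Each of the three other splits contributes between $0.027$ and $0.7\cdot0.3^2=0.063$. The error therefore lies between $0.108$ and $0.216$.

Because the comparison is termwise, it also shows which other ensembles attain the bounds.

**Proposition 3. (Cases of equality)** *The lower bound is attained if and only if every split has a camp whose total weight is almost surely at least that of the other camp. If all $a_i<1$, the upper bound is attained if and only if at least $k-1$ classifiers are specialists.*

The proof is in the Supplementary Material, Section B. In particular, one member of a specialist ensemble can be replaced, at no cost, by any classifier of the same accuracy.

## 5 The same sum gives the bounds with mutual information

Let $\iota(c)=1-H_2(c)$, where $H_2$ is the binary entropy. The information of a classifier is $\mathrm I_f=\int\iota\,df$. In the next definition, $a$ and $C$ refer to a single classifier.

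Fix an accuracy $a\in(\frac12,1)$ and an information $I$ attainable at that accuracy. For $C\sim f$ with mean $a$, put
$$u=a-\tfrac12,\quad v=1-a,\quad J=\iota(a),\quad s=\frac{I-J}{2u-J},\quad t_f=\frac{\mathbb E(C-a)_+}{2uv}.$$
The function $\iota$ is strictly convex and lies below its chord $2c-1$, so $J<2u$ and $0\le s\le1$. Since $(c-a)_+\le v(2c-1)$, we also have $0\le t_f\le 1$. Let $t$ be the supremum of $t_f$ over all $f$ with accuracy $a$ and information $I$.

**Definition 4. (More and less specialized classifiers)** The more specialized classifier has the confidence distribution
$$f^\uparrow=(1-t)\,\delta_a+t\,f_a^{\rm specialist}.$$
The less specialized classifier has the distribution $f^\downarrow$ with mean $a$ on the points $a-\alpha$ and $a+\beta$, where
$$\alpha=\frac{2uvs}{1-2us},\qquad \beta=\frac{2uvs}{1-2vs}.$$
For $a\in\{\frac12,1\}$, both distributions are $\delta_a$.

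These are Definitions 5 and 6 of Meyen et al. in different parameters. Let $f_e^\uparrow$ and $f_e^\downarrow$ be the ensembles in which every classifier is replaced by its more or less specialized version, respectively.

**Theorem 5. (Refined bounds; Meyen et al., 2021)** *For all confidence distributions $f_1,\dots,f_k$,*
$$\mathrm{acc}_{f_e^{\rm generalist}}\le\mathrm{acc}_{f_e^\downarrow}\le \mathrm{acc}_{f_e}\le\mathrm{acc}_{f_e^\uparrow}\le \mathrm{acc}_{f_e^{\rm specialist}} .$$

The proof and the translation of parameters are in the Supplementary Material, Section C. Like Meyen et al., we cut each distribution at its mean. The resulting two-point and three-point bounds go back to Ben-Tal and Hochman (1972). The sum over splits supplies convexity for all $k$ at once, and the single inequality $s\le t_f$ replaces the explicit transfers of probability mass.

## 6 Discussion

The proof of Theorem 2 compares products of numbers and takes one expectation. Unlike the channel argument, it constructs no simulation of one classifier by another. Unlike the overlap argument, it needs no densities for the joint output and no tensorization lemma. Unlike both, it works directly with the voting rule and never needs to compare it with all other rules.

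The arguments are nevertheless related. The two halves of our chain are special cases of data processing and tensorization, and we do not claim them as new inequalities. The simplification comes from working on a single split with the confidences held fixed. There the first reduces to $\min\{x,y\}\le x$ and the second to $1-c_i\le c_i$.

---

# Supplementary Material

## A Ensemble accuracy bounds

**Proof of Theorem 2.** Given $C=c$, the split $\{S,\bar S\}$ arises in two ways: camp $S$ is right, with probability $p_S$, or camp $\bar S$ is right, with probability $p_{\bar S}$. The vote follows a camp with the larger probability, because
$$p_S/p_{\bar S}=\exp\Big(\sum_{i\in S}W_i-\sum_{i\in\bar S}W_i\Big).$$
(If some $c_i=1$, the vote follows the camp of $i$, and the other camp has probability $0$.) It errs when the other camp is right. Hence
$$1-\mathrm{acc}_{f_e}=\sum_{\{S,\bar S\}}\mathbb E\min\{p_S(C),p_{\bar S}(C)\}.\tag{S1}$$

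The minimum is at most each of $p_S$ and $p_{\bar S}$. It is at least $p_\emptyset$, because $c_i\ge1-c_i$. By independence, $\mathbb E\,p_T(C)=p_T(a)$ for every set $T$. Therefore
$$\boxed{\;p_\emptyset(a)\ \le\ \mathbb E\min\{p_S(C),p_{\bar S}(C)\}\ \le\ \min\{p_S(a),p_{\bar S}(a)\}.\;}\tag{S2}$$

Generalists attain the right side, since $C=a$. Specialists attain the left side: either all $C_i=\frac12$ and all the $p_T(C)$ coincide, or some $C_i=1$ and both $p_\emptyset(C)$ and the minimum vanish. Summing (S2) over the $2^{k-1}$ splits proves the theorem. ∎

*Remark.* Given $C$, a split occurs with probability $p_S+p_{\bar S}$, and on that split $1-C_e=\min\{p_S,p_{\bar S}\}/(p_S+p_{\bar S})$. So the sum in (S1) also equals $1-\mathbb E\,C_e$, and the ensemble accuracy is the mean of $f_e$.

## B Equality and the role of independence

**Proof of Proposition 3.** A bound is attained exactly when the corresponding side of (S2) is an equality for every split.

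The right side is an equality if and only if the minimum almost surely equals $p_S(C)$, or almost surely equals $p_{\bar S}(C)$. The two products are ordered as the total weights of the camps, where two infinite totals count as equal. This gives the first claim.

The left side is an equality if and only if the minimum almost surely equals $p_\emptyset(C)$. This is automatic when some $C_i=1$. Otherwise $p_S/p_\emptyset=\exp\sum_{i\in S}W_i$, so every split must have a camp of weight zero. That happens exactly when at most one $C_i$ exceeds $\frac12$.

Thus the upper bound is attained if and only if the event "no $C_i$ equals $1$, and at least two lie in $(\frac12,1)$" has probability zero. The confidences are independent, and $a_i<1$ gives $P(C_i<1)>0$. So the condition says that at most one $f_i$ has mass in $(\frac12,1)$. Distributions with no mass there are exactly the specialists. ∎

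*Pairwise independence is not enough.* Take three specialists with accuracy $\frac34$, and let the set of those who are certain be uniform on $\{1\},\{2\},\{3\},\{1,2,3\}$. Their confidences are pairwise independent. The ensemble is always right, whereas the upper bound in Theorem 2 is $\frac{15}{16}$.

## C Ensemble accuracy bounds with known information

**Proof of Theorem 5.** Each $p_S$ is affine in each coordinate, and a minimum of affine functions is concave. So by (S1), with the other classifiers fixed, the ensemble accuracy equals $\int\phi\,df_i$ for a continuous convex function $\phi$. We may exchange the classifiers one at a time. It therefore suffices to show, for one distribution $f$ with mean $a$ and any such $\phi$, that the integral of $\phi$ is nondecreasing along
$$\delta_a,\quad f^\downarrow,\quad f,\quad f^\uparrow,\quad f_a^{\rm specialist}.$$

For $a\in\{\frac12,1\}$ these distributions coincide. Otherwise, since all five have mean $a$, we may subtract a supporting line at $a$ and assume $\phi\ge0=\phi(a)$. The first comparison is then immediate, and the last follows from $t\le1$. For the other two, let $C\sim f$ and
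$$m=\mathbb E(C-a)_+=\mathbb E(a-C)_+=2uv\,t_f.$$

(1) *Comparing $f$ with $f^\uparrow$.* On each side of $a$, the function $\phi$ lies below its chord:
$$\phi(c)\le\phi(\tfrac12)\frac{(a-c)_+}{u}+\phi(1)\frac{(c-a)_+}{v}.$$
Taking expectations gives
$$\int\phi\,df\ \le\ t_f\int\phi\,df_a^{\rm specialist}\ \le\ \int\phi\,df^\uparrow.\tag{S3}$$

(2) *Comparing $f^\downarrow$ with $f$.* If $s=0$, then $f^\downarrow=\delta_a$ and we are done. Assume $s>0$. The first inequality of (S3), applied to $\iota$ minus its tangent at $a$, reads $I-J\le t_f(2u-J)$. Hence $s\le t_f$.

In particular $m>0$, so $q_-=P(C<a)$ and $q_+=P(C\ge a)$ are both positive. The conditional means of $C$ on these two events are $a-x$ and $a+y$, where $x=m/q_-$ and $y=m/q_+$. From $m\le vq_+$ and $m\le uq_-$ we get $q_-\le1-2ut_f$ and $q_+\le1-2vt_f$. Therefore
$$x\ge\frac{2uv\,t_f}{1-2ut_f}\ge\alpha,\qquad y\ge\frac{2uv\,t_f}{1-2vt_f}\ge\beta.$$

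Jensen's inequality on the two events gives $\int\phi\,df\ge q_-\phi(a-x)+q_+\phi(a+y)$. The right side is the height at $a$ of the chord of $\phi$ over $[a-x,a+y]$. By convexity, this is at least the height at $a$ of the chord over the subinterval $[a-\alpha,a+\beta]$, which equals $\int\phi\,df^\downarrow$. ∎

**Agreement with the original definitions.** Meyen et al. define a constant $g$ as follows. Spread the mass of $f$ below $a$ to $\{\frac12,a\}$ and the rest to $\{a,1\}$, preserving the mean of each part. Then $g$ is the largest resulting gain in information among all $f$ with accuracy $a$ and information $I$.

This spreading turns $f$ into $(1-t_f)\delta_a+t_ff_a^{\rm specialist}$, whose information is $J+t_f(2u-J)$. Hence $t=(I+g-J)/(2u-J)$, and the masses $2vt$, $1-t$ and $2ut$ of $f^\uparrow$ are their three weights.

For $f^\downarrow$, substituting the value of $s$ and using $u+v=\frac12$ gives
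$$a-\alpha=\frac{2u(a-I)-vJ}{2u(1-I)-2vJ},\qquad a+\beta=\frac{2u(a-J)-vI}{2u(1-J)-2vI}.$$
These are their points $c^{\rm l}$ and $c^{\rm r}$, and the mean $a$ determines the two weights.
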